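# Polynomial-Time Learning of Overcomplete POMDP Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating the dynamics of a partially observable system from its trajectories is as hard as learning parity with noise. Polynomial-time methods have therefore relied on rank conditions, which usually require at least as many observations as latent states. We show that a small random perturbation of the emission probabilities can replace these conditions. Our algorithm, *Residual Test Search* (RTS), learns the trajectory distribution of an episodic, nonstationary Partially Observable Markov Decision Process (POMDP) under uniformly random actions. Hidden Markov models are the case of a single action. The transitions may be adversarial and singular, and two observations suffice for any number of states. The running time is polynomial in the model size and in the inverses of the perturbation size, the smallest state probability and the total variation error. If the transitions are perturbed too, no assumption on the original model remains.

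## 1 Introduction

An agent that cannot see the state of its environment has to predict the future from its whole history. A model-based agent meets two separate computational barriers. Planning in a known POMDP is PSPACE-hard [20]. Obtaining the model is also hard: a Hidden Markov Model (HMM) with a constant number of states can encode parity with noise [19]. This paper is about the second barrier.

The usual remedy is to assume that the model is *undercomplete*, meaning that its emission matrix has full column rank. This assumption underlies spectral estimation [12, 19]. Jin, Kakade, Krishnamurthy and Liu [15] showed that it also permits sample-efficient reinforcement learning with arbitrary transitions, although their algorithm is not computationally efficient. The assumption excludes every system that has more states than sensor readings, which leads to the following question.

> *Can the dynamics of a partially observable system be learned in polynomial time when it has far more states than observations?*

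**Our contributions.** We answer yes, in the sense of smoothed analysis [22]. An adversary fixes the transitions, and the emission probabilities then receive independent noise of inverse-polynomial size. If no state is very rare, RTS learns the distribution of episodes in polynomial time from independent samples (Theorem 1). It needs no condition on rank, sparsity, mixing or alphabet size. If the transitions also receive noise, the result holds for every original model (Corollary 2). To our knowledge, this is the first polynomial smoothed bound for general nonstationary HMMs, even with binary observations.

The proof rests on a structural fact (Theorem 3). In an overcomplete model, a statistic can have a large effect on the latent state while being almost uncorrelated with everything observed around it. After smoothing, a product of five consecutive such statistics has almost no effect on the latent state.

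The result has limits. It concerns estimation under random actions, and does not solve planning or strategic exploration. The emission noise must be independent across time steps. The degree of the polynomial is an absolute constant, but a very large one.

### 1.1 Related work

For POMDPs, Liu et al. [18] extended the statistical guarantee of [15] to overcomplete models whose state is revealed by a short window of observations. Golowich, Moitra and Rohatgi [11] gave a quasipolynomial-time learner for observable POMDPs, which are undercomplete.

The closest results concern overcomplete HMMs. Huang et al. [13] recover generic HMMs from exact moments. Sharan et al. [21] learn HMMs with random sparse emissions and sparse, well-conditioned transitions that have few short cycles. They also show that parameter recovery can need superpolynomially many samples even when emissions are random. Bhaskara et al. [5], building on [4], treat smoothed emissions with sparse, well-conditioned transitions. Their time is polynomial when the number of states is polynomial in the alphabet size. These HMM results recover the parameters of time-invariant models, which we do not. We learn the distribution, and need none of their conditions on the transition matrices or the alphabet.

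Freund et al. [8] learn deterministic automata with an arbitrary graph and random labels from random walks. Our setting is a stochastic counterpart of theirs. Worst-case HMMs become learnable with conditional queries [16, 17], which we do not use.

Several of our tools are borrowed. Operator representations of sequence probabilities are classical [14], and we telescope operator products as in [15]. Growing a table of tests follows Angluin [1] and Beimel et al. [3]. Convex programs are used to control error along a sequence in [10, 17]. Lemma 7 is a quantitative form of Flanders' observation that, in a linear space of matrices, every member maps the kernel of a member of maximal rank into that member's image [7]. Bounded-density smoothing comes from [6].

## 2 Preliminaries

**Notation.** For a matrix, $\|\cdot\|$ is the $\ell_1\to\ell_1$ operator norm. The interval $[j,l)=\{j,\dots,l-1\}$ *starts at* $j$ and *ends at* $l$. The *weight* of a linear combination is the sum of the absolute values of its coefficients.

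### 2.1 Partially observable Markov decision processes

There are $H$ steps, $A\ge1$ actions and $O\ge2$ observations. Each step has its own set of at most $S$ states. An episode begins with $s_1\sim\mu_1$. At step $h$, an observation $o_h\sim\mathbb O_h(\cdot|s_h)$ is emitted, an action $a_h$ is drawn uniformly at random, and the state moves to $s_{h+1}\sim\mathbb T_h(\cdot|s_h,a_h)$. Step $H+1$ has one dummy state. We write $\mathbb T_h(a)$ for the column-stochastic transition matrix and $\mu_h$ for the law of $s_h$. Note that $\mu_h$ does not depend on the emissions.

**The learning objective.** Let $P$ be the law of $(o_1,a_1,\dots,o_H,a_H)$. From independent episodes, we seek a distribution $Q$ that can be evaluated and sampled efficiently and satisfies $\mathrm{TV}(P,Q)\le\varepsilon$.

### 2.2 Tests and their operators

A *letter* is a pair $x=(o,a)$. A *string* $w$ on $[j,l)$ assigns a letter $w_t$ to each step of that interval. Its restriction to $[t,t')$ is $w_{t:t'}$, and $w^-$ is $w$ without its last letter.

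A *test* on $[j,l)$ is a real function $f$ of such strings. It is *bounded* if $|f|\le1$. We identify each string with its indicator. Tests on an empty interval are scalars, and the empty string is $1$. For tests on adjacent intervals, $fg$ is their product on the union. The *slices* of $f$ are $f^x(u)=f(ux)$, so $f=\sum_x f^xx$. We write $P(f)$ for the expectation of $f$.

Define
$$\mathbf M_h(o,a)=A^{-1}\,\mathbb T_h(a)\,\mathrm{diag}(\mathbb O_h(o|\cdot)),\qquad \mathbf M(f)=\sum_w f(w)\,\mathbf M_{l-1}(w_{l-1})\cdots\mathbf M_j(w_j).$$
Then
$$\mathbf M(fg)=\mathbf M(g)\mathbf M(f),\qquad P(f)=\mathbf 1^\top\mathbf M(f)\mu_j,\qquad \|\mathbf M(f)\|\le\max_s\mathbb E\big[\,|f|\;\big|\;s_j=s\big].\tag{1}$$
In particular, $\|\mathbf M(f)\|\le1$ for bounded $f$.

A test $e$ on $[j,l)$ is *$\lambda$-invisible up to $m\ge l$* if $|P(uev)|\le\lambda$ for all bounded $u$ on $[1,j)$ and $v$ on $[l,m)$. The property is preserved if we lower $m$ toward $l$, or multiply $e$ on the left by a bounded test.

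## 3 Main Results

### 3.1 Assumptions

**Assumption 1.** The initial distribution and the transitions are fixed. The vectors $\mathbb O_h(\cdot|s)$ are random and independent over $(h,s)$, and each coordinate has a density bounded by $1/\sigma$.

**Assumption 2.** $\mu_h(s)\ge\rho$ for every step $h$ and every state $s$ of that step.

States of probability zero can be deleted. Conditions like Assumption 2 are standard for HMMs [5, 21].

Some condition like Assumption 1 is needed, since the parity instances of [19] satisfy Assumption 2. Moreover, perturbing emissions by $\sigma$ changes the law of $N$ episodes by at most $NH\sigma$ in total variation. Thus the dependence on $1/\sigma$ cannot be made polylogarithmic unless parity with noise is easy.

### 3.2 Algorithm

For absolute integer constants $b$ and $c_0$, set
$$K=\left\lceil \frac{c_0\,SAOH}{\sigma\rho\varepsilon\delta}\right\rceil^{20},\qquad B=K^b,\qquad\lambda=B^{-14},\qquad\xi=B^{-42}.$$

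RTS maintains a *dictionary* $D$ of bounded tests. Let $D_{j,l}$ consist of those on $[j,l)$, and put $D_{j,j}=\{1\}$. We identify $c\in\mathbb R^{D_{j,l}}$ with the test $\sum_dc_dd$. A *monomial of degree $n$* is a product of $n\ge0$ dictionary tests on adjacent intervals. For $f$ on $[j,l)$, let
$$\Phi_n(f)=\big(P(ufv)\big)_{u,v},$$
where $u$ and $v$ range over monomials of degree at most $n$ that end at $j$ and start at $l$, respectively. Hats denote empirical estimates, extended linearly in the coefficients.

**Estimating the probability of a string.** Given estimated moments of monomials, we process strings by increasing length. The empty string is *accepted*, with estimate $p=1$. A nonempty string $w$ on $[j,l)$ is *eligible* if all its proper substrings are accepted.

For eligible $w$, we try to represent each prefix $w_{j:t}$ by some $c_t\in\mathbb R^{D_{j,t}}$. Fix $c_j=1$ and define
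$$\mathbf r_t=\Big(c_{t-1},\ c_t,\ \xi^{-1}\hat\Phi_{51}(c_{t-1}w_{t-1}-c_t)\Big),\qquad \mathbf r(w,c)=\big(p(w_{t:l})\,\mathbf r_t\big)_{t=j+1}^{l}.\tag{2}$$
Let $\mathrm{cost}(w)=\min_c\|\mathbf r(w,c)\|_2$. This least-squares problem has a unique minimizer $c$, with a nonzero residual $\mathbf r^\star$.

If $\mathrm{cost}(w)>Bp(w^-)$, then $w$ is *rejected*. Otherwise it is accepted, and we set
$$p(w)=\max\{\hat P(c_l),\ p(w^-)/(2K)\},\tag{3}$$
rounded up to a floating-point number with relative error at most $\xi$.

**Finding new tests.** Put $\mathbf y(w)=\mathbf r^\star/\|\mathbf r^\star\|_\infty$ for eligible $w$, and $\mathbf y(w)=0$ otherwise. Let $v$ be a string on $[t,l)$. For each $j<t$ and each coordinate $i$ of block $t$ in (2), define a bounded test on $[j,t)$ by
$$f_{j,v,i}(u)=[\mathbf y(uv)]_{t,i}.$$
These tests, and their slices on nonempty intervals, are the *candidates of $v$*. The *novelty* of a test $f$ on a nonempty interval $[j,t)$ is
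$$\nu(f)=\min_{c\in\mathbb R^{D_{j,t}}}\big\|\big(c,\ \xi^{-1}\Phi_{52}(f-c)\big)\big\|_2.\tag{4}$$

> **Algorithm 1: Residual Test Search (RTS)**
>
> Initialize $D$ with the indicators of all letters at all steps. Repeat at most $K/2$ times:
>
> 1. Draw three fresh batches of $\xi^{-5}$ episodes.
> 2. Use the first batch to estimate $P$ on all monomials of degree at most $105$. Round the estimates to the nearest multiples of $\xi^2$. This *table* defines $p$ and $\mathbf y$.
> 3. Collect the candidates of all substrings of the second batch, including empty substrings.
> 4. Use the third batch to estimate $\Phi_{52}(f)$ for each candidate $f$. Compute $\hat\nu(f)$ from these estimates and the table.
> 5. If some candidate has $\hat\nu(f)>2$, add one such candidate to $D$. Otherwise stop and output $p$.

Call a prefix $u$ of an episode *covered* if all its one-letter extensions are accepted. Define $Q$ sequentially: $Q(x|u)\propto p(ux)$ if $u$ is covered, and $Q(\cdot|u)$ is uniform otherwise.

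### 3.3 Theoretical guarantees

**Theorem 1.** *There are absolute constants $b,c_0$ such that the following holds for all $\varepsilon,\delta\in(0,1)$. Under Assumptions 1 and 2, RTS uses*
$$\mathrm{poly}(S,A,O,H,1/\sigma,1/\rho,1/\varepsilon,1/\delta)$$
*episodes and bit operations. With probability at least $1-\delta$ over the emissions and the episodes:*

1. *$\mathrm{TV}(P,Q)\le\varepsilon$.*
2. *Every accepted string satisfies $|p(w)-P(w)|\le\varepsilon P(w)$.*
3. *A random episode is accepted with probability at least $1-\varepsilon$.*

*Acceptance, $p$ and $Q$ can be evaluated in polynomial time, and $Q$ can be sampled in expected polynomial time.*

Part 2 holds for all strings at once, although their probabilities are typically exponentially small. So the learned model can be consulted on a history produced by any policy. It either abstains or gives the probability of the observations, given the actions, with small relative error.

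## 4 Results for Fully Smoothed Models

Perturbing every parameter removes the last assumption on the original model.

**Corollary 2.** *Take any POMDP or HMM. Replace its initial distribution and each column $\mathbf q$ of each transition and emission matrix by $(1-\sigma)\mathbf q+\sigma\mathbf z$. Here the vectors $\mathbf z$ are independent and uniform on the appropriate simplex. Then the conclusions of Theorem 1 hold for the perturbed model, with complexity $\mathrm{poly}(S,A,O,H,1/\sigma,1/\varepsilon,1/\delta)$.*

## 5 Analysis Overview

We write $X\lesssim Y$ if $X\le K^cY$ for an absolute constant $c$ that does not depend on $b$, $c_0$ or any step index. Only finitely many such constants occur. We choose $b$ large relative to all of them, so that, for example, $X\lesssim B^{-15}$ implies $X\le B^{-14}$. We then choose $c_0$ large relative to $b$.

By Assumption 1 and a union bound, with probability at least $1-\delta/4$ every emission probability is at least $\sigma\delta/(4HSO)$. On this event, (1) and Assumption 2 give
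$$P(wx)\ge P(w)/K,\qquad\|\mathbf M(f)\|\le K\,P(|f|).\tag{5}$$

### 5.1 Bounding latent operators by observable correlations

Invisibility does not force the operator of a test to be small. Smoothing gives a substitute.

**Theorem 3.** *For each fixed $\lambda>0$, the following holds with probability at least $1-\delta/4$ over the emissions. Let $e_0,\dots,e_4$ be any bounded tests on consecutive nonempty intervals, the last ending at $l\le H$. If they are $\lambda$-invisible up to $l+1$, then*
$$\|\mathbf M(e_0e_1e_2e_3e_4)\|\le K\lambda.$$

The emission just after the product acts as a random measurement of its output. The emission at the last step of $e_0$ supplies a random input. The conclusion is uniform over tests, so it applies to tests chosen from the data.

### 5.2 Bounding the rejection probability by novelty

Each test added to the dictionary doubles a determinant in a space of dimension $S^2$. This bounds the number of rounds.

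**Lemma 4.** *With probability at least $1-\delta/2$ over the episodes, every table is accurate to within $\xi^2$, and RTS stops. In its last round, on every interval, the strings that have a candidate with $\nu>3$ have total probability at most $\xi$.*

From now on we condition on (5), Theorem 3 and Lemma 4, and work in the last round. Consider the statement:

**(A$_m$)** Every accepted string ending at or before $m$ satisfies $|p(w)-P(w)|\le P(w)/B$.

A *break* is a pair $(u,x)$ such that $u$ is accepted and $ux$ is not. Least-squares duality turns the absence of novel candidates into a bound on breaks.

**Lemma 5.** *There is a number $\beta\lesssim1/B$ with the following property. If (A$_m$) holds, then for every $j$ we have $\sum P(u)\le\beta$. The sum is over breaks $(u,x)$ such that $ux$ starts at $j$ and ends at or before $m$.*

### 5.3 Bounding global error by low-degree moments

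A *relation* is a test $\psi$ on a nonempty interval with two properties. It is a combination, of weight at most $1$, of monomials of degree at most $2$. It also satisfies $\|\Phi_{51}(\psi)\|_\infty\le2\xi$. Relations are bounded. They are the approximate identities that the algorithm checks, and we need them to hold in every context:

**(I$_m$)** Every relation ending at or before $m$ is $\lambda$-invisible up to $m$.

**Lemma 6.** *Both (A$_m$) and (I$_m$) hold for all $m\le H+1$.*

To prove this, we expand an arbitrary context into low-degree monomials and terms containing many relations. The monomials have been checked by the algorithm. The other terms have size about $\lambda^2$, by two applications of Theorem 3. This gain absorbs the polynomial weight of the expansion, so the error does not grow with $m$.

## 6 Conclusion

Independent noise in the emissions removes the cryptographic barrier to learning nonstationary partially observable models, for any ratio of states to observations. It remains open whether one perturbation shared by all time steps is enough. It is also open whether Assumption 2 can be dropped without perturbing the transitions, and whether the degree of the polynomial can be made small.

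## Appendix A: Proof of the Structural Theorem

### A.1 A random linear measurement

**Lemma 7.** *Let $\mathcal X\subset\mathbb R^{n_1}$ and $\mathcal Y\subset\mathbb R^{n_2\times n_1}$ be fixed compact sets, with $n_1,n_2\le S$. Fix $\tau>0$. Let $\mathbf g\in\mathbb R^{n_2}$ have independent coordinates with densities at most $1/\sigma$. With probability at least $1-\eta$, every $\mathbf x\in\mathcal X$ and $\mathbf Y\in\mathcal Y$ with*
$$\max_{\mathbf Y'\in\mathcal Y}|\mathbf g^\top\mathbf Y'\mathbf x|\le\tau\quad\text{and}\quad\max_{\mathbf x'\in\mathcal X}|\mathbf g^\top\mathbf Y\mathbf x'|\le\tau$$
*satisfy $\|\mathbf Y\mathbf x\|_1\le32S^8\tau/(\sigma\eta)$.*

*Proof.* We may assume that both sets have nonzero span. A compact set contains a basis of its span in which all its members have coefficients in $[-1,1]$, namely a basis of maximal volume [2]. Choose such bases $\mathbf x_1,\dots,\mathbf x_n$ and $\mathbf Y_1,\dots,\mathbf Y_{n'}$, so that $n\le S$ and $n'\le S^2$. Define
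$$\mathbf N_{ki}=\mathbf g^\top\mathbf Y_k\mathbf x_i,\qquad\mathbf W=\begin{pmatrix}\tau\mathbf I_n\\ \mathbf N\end{pmatrix},\qquad\Pi=\mathbf W(\mathbf W^\top\mathbf W)^{-1}\mathbf W^\top.$$

We first show that the projection $\Pi$ usually varies slowly with $\mathbf g$. Fix all coordinates except $g_s$. Each entry of $\Pi$ is a ratio of polynomials in $g_s$ of degree at most $2n$. It has a positive denominator and takes values in $[-1,1]$. Unless it is constant, it takes each value at most $2n$ times. Its total variation over $\mathbb R$ is therefore at most $4S$, and its expected absolute derivative is at most $4S/\sigma$.

There are at most $4S^4$ entries and $S$ coordinates. By Markov's inequality, with probability at least $1-\eta$,
$$\sum_s\|\partial_s\Pi\|_F\le16S^6/(\sigma\eta),\tag{6}$$
where $\partial_s$ denotes the derivative in $g_s$.

Fix $\mathbf g$ satisfying (6), and take $\mathbf x,\mathbf Y$ as in the statement. Let $\boldsymbol\alpha,\boldsymbol\gamma$ be their coefficient vectors. Put $\mathbf z=(-\mathbf N^\top\boldsymbol\gamma,\ \tau\boldsymbol\gamma)$, so that $\mathbf z^\top\mathbf W=0$. By the hypotheses, every entry of $\mathbf z$ and of $\mathbf W\boldsymbol\alpha$ is at most $\tau$ in absolute value. Each of these vectors has at most $2S^2$ entries.

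Differentiating $\Pi\mathbf W=\mathbf W$ gives $(\partial_s\Pi)\mathbf W=(\mathbf I-\Pi)\,\partial_s\mathbf W$. Hence
$$\mathbf z^\top(\partial_s\Pi)\mathbf W\boldsymbol\alpha=\mathbf z^\top(\partial_s\mathbf W)\boldsymbol\alpha=\tau\,\boldsymbol\gamma^\top(\partial_s\mathbf N)\boldsymbol\alpha=\tau\,(\mathbf Y\mathbf x)_s.$$
Thus $|(\mathbf Y\mathbf x)_s|\le2S^2\tau\|\partial_s\Pi\|_F$. Sum over $s$ and apply (6). ∎

### A.2 Proof of Theorem 3

Let $\mathbf g_h=\mathbb O_h(1|\cdot)$. We apply Lemma 7 at most $2AH^3$ times with $\eta=\delta/(8AH^3)$. Write $\kappa=32S^8/(\sigma\eta)$. In each application the two sets are independent of the vector $\mathbf g_h$ being used, so we may condition on them.

**Random output.** For each $k<l\le H$, apply the lemma to $\mathbf g_l$ with $\tau=\lambda$ and
$$\mathcal X=\{\mathbf M(u)\mu_1: u\text{ bounded on }[1,k)\},\qquad\mathcal Y=\{\mathbf M(v):v\text{ bounded on }[k,l)\}.$$
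These sets depend only on emissions before step $l$. If $\chi$ is the indicator of $o_l=1$, then $\mathbf g_l^\top\mathbf M(v)\mathbf M(u)\mu_1=P(uv\chi)$.

Let $e$ on $[j,k)$ and $e'$ on $[k,l)$ be bounded and $\lambda$-invisible up to $l+1$. For bounded $u$ on $[1,j)$, take $\mathbf x=\mathbf M(ue)\mu_1$ and $\mathbf Y=\mathbf M(e')$. The invisibility of $e$ gives the first hypothesis of the lemma, and that of $e'$ gives the second. Therefore
$$\|\mathbf M(uee')\mu_1\|_1\le\kappa\lambda.\tag{7}$$

**Random input.** For each action $a$ and each $h+1<k<l\le H$, apply the lemma to $\mathbf g_h$ with $\tau=\kappa\lambda$ and
$$\mathcal X=\{\mathbf M(v')^\top\boldsymbol\zeta: v'\text{ bounded on }[k,l),\ \|\boldsymbol\zeta\|_\infty\le1\},$$
$$\mathcal Y=\{A^{-1}\mathrm{diag}(\mu_h)\mathbb T_h(a)^\top\mathbf M(v)^\top: v\text{ bounded on }[h+1,k)\}.$$
These sets depend only on emissions after step $h$. Let $u_0$ be the test on $[1,h+1)$ that indicates the letter $(1,a)$ at step $h$. For the members given by $(v',\boldsymbol\zeta)$ and $v$, we have
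$$\mathbf g_h^\top\mathbf Y\mathbf x=\boldsymbol\zeta^\top\mathbf M(u_0vv')\mu_1.$$

Now let $h$ be the last step of $e_0$, and take $v=e_1e_2$ and $v'=e_3e_4$. The first hypothesis follows from (7) for $e_3,e_4$. The second follows from (7) for $e_1,e_2$, together with (1). So for every $\boldsymbol\zeta$,
$$A^{-1}\sum_s\mu_h(s)\,\Big|\big[\boldsymbol\zeta^\top\mathbf M(e_1e_2e_3e_4)\mathbb T_h(a)\big]_s\Big|\le\kappa^2\lambda.$$
By Assumption 2, $\|\mathbf M(e_1e_2e_3e_4)\mathbb T_h(a)\|\le A\kappa^2\lambda/\rho$.

Finally, grouping strings by their last action gives $\mathbf M(e_0)=A^{-1}\sum_a\mathbb T_h(a)\mathbf Z_a$. The absolute values of the entries of each $\mathbf Z_a$ are dominated by a stochastic matrix, so $\|\mathbf Z_a\|\le1$. Hence $\|\mathbf M(e_0\cdots e_4)\|\le A\kappa^2\lambda/\rho\le K\lambda$. ∎

## Appendix B: Analysis of RTS

The dictionary always has fewer than $K$ members. The number of monomials of degree at most $105$ is therefore $\lesssim1$, and so is the length of each vector in (2) and (4).

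### B.1 Proof of Lemma 4

Every estimated test is bounded and is determined before its batch is used. By Hoeffding's inequality, its empirical mean has error above $\xi^2/2$ with probability at most $2e^{-1/(8\xi)}$.

The strings with a candidate of novelty above $3$ are determined before the second batch is used. If those on some interval have probability above $\xi$, that batch misses them with probability at most $e^{-1/\xi}$. There are $\lesssim\xi^{-5}$ events of these two kinds, so none occurs with probability at least $1-\delta/2$. Assume this.

Using estimates in (4) moves the vector by $\lesssim\xi(1+\|c\|_2)$, and hence by at most $(1+\|c\|_2)/4$. At either minimizer, $\|c\|_2$ is at most the minimum value. It follows that
$$\hat\nu\le(5\nu+1)/4,\qquad\nu\le(5\hat\nu+1)/4.$$
So every added test has $\nu>1$. If RTS stops, every collected candidate has $\nu<3$, which gives the last claim.

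For termination we use the elliptical potential argument [9]. Fix an interval. Let $\mathbf m(f)\in\mathbb R^{S^2}$ be $\mathbf M(f)$, vectorized and padded with zeros. Put
$$\Lambda=\xi^4\mathbf I+\sum_d\mathbf m(d)\mathbf m(d)^\top,$$
where the sum is over tests added so far on this interval.

Suppose $\mathbf m(f)^\top\Lambda^{-1}\mathbf m(f)\le1$. Then $\mathbf m(f)=\mathbf m(c)+\xi^2\mathbf z$ for some $c,\mathbf z$ with $\|c\|_2^2+\|\mathbf z\|_2^2\le1$. By (1), every entry of $\Phi_{52}(f-c)$ is at most $\sqrt S\xi^2\|\mathbf z\|_2$ in absolute value. Hence $\xi^{-1}\|\Phi_{52}(f-c)\|_2\le\|\mathbf z\|_2$, and $\nu(f)\le1$.

Every addition therefore at least doubles $\det\Lambda$. Since $\|\mathbf m(d)\|_2^2\le S$, after $n\le K$ additions we have $2^n\le(1+K\xi^{-4})^{S^2}$. The number of additions over all intervals is at most $170\,bH^2S^2\log_2K$. This is less than $K/2-1$ when $c_0$ is large, so RTS stops. ∎

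### B.2 Proof of Lemma 5

Let $C(f)$ be the minimizer in (4). It is linear in $f$, and
$$\|C(f)\|_2\le\nu(f),\qquad\|\Phi_{52}(f-C(f))\|_\infty\le\xi\nu(f).$$
For a scalar $f$, set $C(f)=f$ and $\nu(f)=|f|$.

Fix $j<l\le m$. For each string $w$ on $[j,l)$, substitute $c_t=C(w_{j:t})$ in (2). Then $\mathbf r_t$ depends only on $u=w_{j:t}$, and we write it as $\mathbf r_t(u)$. For a test $f$ on $[j,t)$, let $L_t(f)=\sum_uf(u)\mathbf r_t(u)$. By linearity,
$$L_t(f)=\Big(\sum_xC(f^x),\ \ C(f),\ \ \xi^{-1}\hat\Phi_{51}\Big(\sum_xC(f^x)x-C(f)\Big)\Big).$$
The test in the third block equals $\sum_x(C(f^x)-f^x)x+(f-C(f))$. A letter followed by a monomial of degree at most $51$ is a monomial of degree at most $52$. The bounds on $C$ and the accuracy of the table therefore give
$$\|L_t(f)\|_\infty\lesssim\nu(f)+\sum_x\nu(f^x).\tag{8}$$

For eligible $w$, the optimal residual $\mathbf r^\star$ is orthogonal to $\mathbf r(w,c)-\mathbf r^\star$ for every $c$. Thus
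$$\langle\mathbf y(w),\mathbf r(w,c)\rangle=\|\mathbf r^\star\|_2^2/\|\mathbf r^\star\|_\infty\ge\mathrm{cost}(w).$$
Sum this over $w$ with the above choice of $c$, splitting $w=uv$ at $t$ in block $t$. Since $\mathbf y$ vanishes on ineligible strings,
$$\sum_{w\text{ eligible}}\mathrm{cost}(w)\le\sum_{t=j+1}^l\ \sum_{v\text{ accepted on }[t,l)}p(v)\sum_i\big[L_t(f_{j,v,i})\big]_i.$$

By (A$_m$), $p(v)\le2P(v)$. If all candidates of $v$ have novelty at most $3$, the innermost sum is $\lesssim1$ by (8). For any other $v$ it is $\lesssim1/\xi$, as we see by taking $c=0$ in (4). These other strings have probability at most $\xi$ by Lemma 4. The total cost is therefore $\lesssim1$.

A rejected string has cost above $Bp(w^-)\ge BP(w^-)/2$. Summing over intervals, we obtain
$$\sum_{w\text{ rejected, ending by }m}P(w^-)\lesssim1/B.\tag{9}$$

Now let $(u,x)$ be a break, and let $u'x$ be the shortest suffix of $ux$ that is not accepted. Its proper substrings are substrings of $u$ or shorter suffixes, so they are all accepted. Hence $u'x$ is eligible and rejected. The strings $u$ that start at $j$ and have a given suffix $u'$ have total probability at most $P(u')$. The lemma follows from (9). ∎

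### B.3 Expanding accepted strings

For accepted $w$, write $\bar w=w/p(w)$.

**Lemma 8.** *Let $w$ be a nonempty accepted string on $[j,l)$, with minimizer $c$, and let $Z=KBp(w^-)$. Then $\|c_l\|_1\le Z$, and there are relations $\psi_t$ on $[j,t)$ such that*
$$w=c_l+Z\sum_{t=j+1}^l\psi_t\,\overline{w_{t:l}}.\tag{10}$$
*Consequently, $\bar w$ is a combination, of weight at most $G=2K^2B(H+1)$, of dictionary tests and products $\psi\bar v$. Here $\psi$ is a relation and $v$ is a proper suffix of $w$.*

*Proof.* Telescoping gives $w-c_l=\sum_t(c_{t-1}w_{t-1}-c_t)w_{t:l}$. So (10) holds with
$$\psi_t=p(w_{t:l})\,(c_{t-1}w_{t-1}-c_t)/Z.$$
Acceptance gives $p(w_{t:l})\|\mathbf r_t\|_2\le Z/K$. The pair $(c_{t-1},c_t)$ has at most $K$ coordinates, so $\psi_t$ has weight at most $1$. Also $\|\hat\Phi_{51}(\psi_t)\|_\infty\le\xi$, and the error of the table adds at most $\xi^2$. Thus $\psi_t$ is a relation. Block $t=l$ gives $\|c_l\|_1\le Z$. Finally, $Z/p(w)\le2K^2B$ by (3). ∎

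**Lemma 9.** *Assume (I$_{m-1}$). Let $z=\bar u_1x_1\bar u_2\cdots x_k\bar u_{k+1}$ end at or before $m$, where $k\le14$, the $x_i$ are letters and the $u_i$ are accepted. Suppose $p(v)\ge P(v)/2$ for every suffix $v$ of every $u_i$. Then $z=z^\flat+z^\sharp$, where*

- *$z^\flat$ is a combination, of weight $\lesssim B^{k+13}$, of monomials of degree at most $51$;*
- *$\|\mathbf M(z^\sharp)\|\lesssim B^{k+13}\lambda^2$.*

*Proof.* In each term, repeatedly apply Lemma 8 to the leftmost nonempty normalized string. Stop when the term contains twelve relations or no such string remains. Each application either creates a relation or removes a normalized string. So there are at most $k+13$ applications along any branch, and the total weight is at most $G^{k+13}\lesssim B^{k+13}$.

A final term with fewer than twelve relations is a product of at most $11$ relations, $15$ dictionary tests and $14$ letters. It is therefore a combination, of weight at most $1$, of monomials of degree at most $22+15+14=51$. These terms form $z^\flat$.

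Every other term has the form $e_1\cdots e_{12}z'$. Each $e_i$ is a monomial followed by a relation. The factor $z'$ consists of letters and at most $15$ normalized suffixes of the $u_i$. By (5), each such suffix has operator norm at most $2K$, so $\|\mathbf M(z')\|\lesssim1$.

The intervals of $e_{11}$ and $e_{12}$ are nonempty, so $e_{10}$ ends at or before $m-2$. By (I$_{m-1}$), the tests $e_1,\dots,e_{10}$ are $\lambda$-invisible up to $m-1$. Theorem 3 applies to both $e_1\cdots e_5$ and $e_6\cdots e_{10}$. The operator of the term thus has norm $\lesssim\lambda^2$. ∎

### B.4 Proof of Lemma 6

Both statements are trivial for $m=1$. Assume (A$_{m-1}$) and (I$_{m-1}$).

**Accuracy.** We treat the accepted strings $w$ ending at $m$ by increasing length. The empty string is exact. For nonempty $w$, all proper suffixes are already known to be accurate. Apply Lemma 9 with $k=0$ to each $\overline{w_{t:m}}$ in (10). By the definition of a relation and (1),
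$$|P(\psi_t\,\overline{w_{t:m}})|\lesssim B^{13}(\xi+\lambda^2)\lesssim B^{-15}.$$
Also $|\hat P(c_m)-P(c_m)|\le Z\xi^2$. Hence $|\hat P(c_m)-P(w)|\lesssim B^{-14}p(w^-)$.

By (A$_{m-1}$) and (5), $p(w^-)\le2KP(w)$. So the maximum in (3) cannot increase the error. After rounding, $|p(w)-P(w)|\lesssim B^{-14}P(w)$. This proves (A$_m$), and Lemma 5 now applies at $m$.

**Invisibility.** We claim that every bounded test $f$ ending at or before $m$ can be written as $f^\flat+f^\sharp$, where
$$f^\flat\text{ has degree at most }51\text{ and weight}\lesssim B^{13},\qquad\|\mathbf M(f^\sharp)\|\lesssim B^{-15}.\tag{11}$$

Parse each string $w$ on the interval of $f$ as follows. Remove its longest accepted prefix, then one further letter if any remain, and repeat. This gives
$$w=u_1x_1\cdots u_kx_ku_{k+1},$$
where every $u_i$ is accepted, possibly empty, and every $(u_i,x_i)$ is a break.

By (5), $\|\mathbf M(u_ix_i)\|\le KP(u_i)$. Summing over the first fifteen breaks and using Lemma 5, we find that the strings with $k\ge15$ have probability at most $(K\beta)^{15}$. By (5) again, the restriction of $f$ to these strings has operator norm $\lesssim B^{-15}$. Put this restriction into $f^\sharp$.

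For $k\le14$, write $w=\big(\prod_ip(u_i)\big)\,\bar u_1x_1\cdots x_k\bar u_{k+1}$ and apply Lemma 9. By (A$_m$) and Lemma 5,
$$\sum_{w\text{ with }k\text{ breaks}}\ \prod_{i=1}^{k+1}p(u_i)\le2^{k+1}\beta^k\lesssim B^{-k}.$$
This cancels the factor $B^k$ in Lemma 9. The monomial parts have total weight $\lesssim B^{13}$, and the remainders have total operator norm $\lesssim B^{13}\lambda^2=B^{-15}$. This proves (11). In particular, $\|\mathbf M(f^\flat)\|\le2$.

Now let $\psi$ be a relation on $[j,l)$ with $l\le m$. Let $u$ on $[1,j)$ and $v$ on $[l,m)$ be bounded. By (11) and (1),
$$|P(u\psi v)|\le|P(u^\flat\psi v^\flat)|+|P(u^\flat\psi v^\sharp)|+|P(u^\sharp\psi v)|\lesssim B^{26}\xi+B^{-15}\lesssim B^{-15}.$$
The implied constants do not depend on $m$. The left side is therefore at most $B^{-14}=\lambda$, which proves (I$_m$). ∎

### B.5 Proof of Theorem 1

The events in (5), Theorem 3 and Lemma 4 hold together with probability at least $1-\delta$. On them, Lemma 6 gives part 2, since $1/B\le\varepsilon$.

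If an episode has an uncovered proper prefix, the first such prefix is accepted and belongs to a break. By Lemma 5 this has probability at most $\beta\le\varepsilon$. Every other episode is accepted, which gives part 3.

At a covered prefix, (A$_{H+1}$) gives $Q(x|u)\ge(1-2/B)P(x|u)$ for all $x$. Coupling the two processes step by step yields
$$\mathrm{TV}(P,Q)\le\beta+2H/B\le\varepsilon.$$

It remains to bound the running time. Given a table, we compute $p(w)$ and $\mathbf y(w)$ by solving one least-squares problem of polynomial size for each of the $O(H^2)$ substrings of $w$. A candidate is stored as its table, its indices $(j,v,i)$ and, for a slice, one letter. Evaluating it never requires evaluating an earlier dictionary test.

Table entries have $O(\log K)$ bits. Each $p(w)$ has $O(\log K)$ significant bits and lies between $(2K)^{-H}$ and $(4KB)^H$. All the linear systems can thus be solved exactly with polynomially many bit operations. The numbers of rounds, episodes and candidates are polynomial in $K$. The conditional probabilities of $Q$ are rational and computable in polynomial time, which gives the evaluator and the sampler. ∎

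## Appendix C: Proof of Corollary 2

For $n\ge2$, a coordinate of a uniform probability vector in $\mathbb R^n$ has density at most $n$. Conditionally on the perturbed transitions and initial distribution, Assumption 1 therefore holds with parameter $\sigma/O$.

The initial distribution and the transitions before step $H$ have at most $HS^2A$ entries. After perturbation, each is below $\sigma t$ with probability at most $St$. With probability at least $1-\delta/2$, all of them are at least $\rho=\sigma\delta/(2HS^3A)$. Assumption 2 then holds with this $\rho$. Apply Theorem 1 with failure probability $\delta/2$. ∎
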